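# Multi-armed Bandit Problem with Known Trend and Unknown Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit problem with known trend of Bouneffouf and Féraud, the $s$-th play of an arm pays a random reward multiplied by a known factor $D(s)$. When $D$ is nondecreasing, the same arm is best at every horizon. We show that the player usually needs to know the horizon all the same. For every nondecreasing trend and $K$ arms, we determine up to a factor $O(K)$ which worst-case regret curves a single policy can achieve. We deduce that one policy is minimax optimal at all horizons, up to a constant, if and only if $D$ converges at rate $O(s^{-1/2})$ or grows so fast that nothing can be learned. Under regular variation we also obtain exact leading constants. For example, $D(s)=1-(s+1)^{-1/4}$ gives regret of order $T^{3/5}$ when $T$ is known and $T^{3/4}/\ln T$ when it is not.

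## I. Introduction

In the Multi-Armed Bandit (MAB) problem, a player repeatedly chooses one of $K$ arms and collects a reward drawn from that arm's unknown distribution. In the variant with known trend [1], the reward is multiplied by a known function $D$ of the number of times the arm has been played. One motivation given in [1] is interface recommendation, where a user likes an interface more as it becomes familiar. The trend is then increasing.

For such a trend, always playing the arm with the largest mean is optimal at all horizons at once. The A-UCB algorithm of [1] likewise makes no use of the horizon. Does a player who must learn the means lose anything by not knowing when the game ends?

The difficulty is easy to see in the application. A small difference between two interfaces is detected late. By then the user is accustomed to one of them, and a change discards that familiarity. Changing is a mistake if the user leaves soon, and not changing is a mistake if the user stays long.

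We prove that this one decision governs the whole problem. A regret curve is achievable, up to a constant, exactly when it can pay for one change of arm at a random time (Theorem 1). From this we find all the nondecreasing trends for which the horizon is useless (Theorem 2). We also compute the exact price of not knowing it for regular trends (Theorem 3).

Section II discusses earlier work. Section III gives the setting, the algorithm, the theorems and their proofs. Section IV works out three families of trends, and Section V concludes.

## II. RELATED WORK

For stationary rewards, MOSS attains the minimax regret $\Theta(\sqrt{KT})$ [2], and the horizon is not needed [3]. Doubling tricks that remove it are studied in [4]. For rewards that decrease with use, [5] obtains the same rate up to logarithms.

For known trends, [1] gives a bound in terms of the gaps $(D_{\min}/D_{\max})\mu^*-\mu_i$. These are not positive when the trend varies and the arms are close, so the bound does not address the worst case.

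Unknown increasing reward curves are studied in [6], [7]. Curves known up to parameters are studied in [8], with a known horizon.

The closest result is in [9]. For linear curves, its authors prove a known-horizon rate $\tilde\Theta(K^{3/5}T^{4/5})$, and they point out that sharing plays between identical arms is costly. They also show that the regret is linear when the horizon is unknown. That example uses crossing curves, so even a fully informed player fails on it. In our setting an informed player has zero regret at every horizon.

In [10], a horizon-aware algorithm is separated from one particular horizon-free algorithm. In [11], the horizon is shown to affect the competitive ratio of improving bandits only by a constant. In [12], horizon-free play is shown to require a growing budget of switches.

We borrow several ideas. The game of Definition 3 is a relative of randomized ski rental [13]. Randomly shifted schedules are classical in search [14]. Our tests use MOSS, successive elimination [15], and the recommendation of a randomly chosen past arm [16]. Iterated logarithms like those of Section IV appear in unbounded search [17].

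## III. PROBLEM STATEMENT

There are $K\ge2$ arms. Arm $i$ has independent draws $r_i(1),r_i(2),\dots$ from a distribution on $[0,1]$ with mean $\mu_i$. Its $s$-th play pays $r_i(s)D(s)$. Throughout, $D$ is known, positive and nondecreasing.

Write $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$, $F(n)=\sum_{s\le n}D(s)$ and $d(s)=D(s+1)-D(s)$. The function $F$ is convex with $F(0)=0$. Hence it is superadditive, and $F(n)\le nF(T)/T$ for $n\le T$.

A policy $\phi$, possibly randomized, plays arm $i$ a number $n_i(T)$ of times in the first $T$ rounds. Its expected gain is $E\sum_i\mu_iF(n_i(T))$, and the optimal gain is $\mu^*F(T)$.

**Definition 1.** Let $L(T)=\mu^*F(T)-\sum_i\mu_iF(n_i(T))$. The *regret curve* of $\phi$ is $R_\phi(T)=\sup E[L(T)]$, where the supremum is over all reward distributions. The minimax regret with known horizon is $R^*(T)=\inf_\phi R_\phi(T)$.

**Definition 2.** The *waste* caused by changing arm after round $m$ is
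$$W(T,m)=F(T)-F(m)-F(T-m)\qquad(0\le m\le T).$$
We set $W(T,m)=0$ for $T<m\le\infty$.

**Definition 3.** Let
$$H_n(T,\tau)=W(T,\tau)+\frac{F(\tau\wedge T)}{\sqrt n}.$$
For a target curve $B:\{1,2,\dots\}\to(0,\infty]$, let
$$\kappa(B)=\sup_{n\ge1}\ \inf_{\tau\ge n}\ \sup_{T\ge1}\ \frac{E[H_n(T,\tau)]}{B(T)},$$
where $\tau$ ranges over random variables with values in $\{n,n+1,\dots,\infty\}$.

In words, the player is told at time $n$ that another arm is better by $1/\sqrt n$, and only has to choose when to move to it.

### A. Random Restarts with Known Trend

Both of our policies have the following form. The restart times and the test are specified in the proofs.

> **Algorithm 1: Random restarts**
>
> Draw times $0=\sigma_0<\sigma_1\le\sigma_2\le\cdots\le\infty$, independently of the rewards. Epoch $j$ consists of rounds $\sigma_j+1,\dots,\sigma_{j+1}$.
>
> In epoch $0$, play arm 1, the leader of that epoch.
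>
> **For each** epoch $j\ge1$: run a test on fresh draws $r_i(s)$, let the test name a leader, and play the leader for the rest of the epoch. Abandon the test if the epoch ends first.

**Theorem 1.** *There is an absolute constant $C$ such that, for every nondecreasing trend and every target curve $B$,*
$$\frac{\kappa(B)}{96}\ \le\ \inf_\phi\,\sup_T\frac{R_\phi(T)}{B(T)}\ \le\ CK\,\kappa(B).$$

**Theorem 2.** *There is a policy with $R_\phi(T)=O(R^*(T))$ if and only if one of the following holds:*

*(a) $D$ is bounded and $D(\infty)-D(s)=O(s^{-1/2})$;*

*(b) $\inf_T D(T)/F(T)>0$.*

*In case (a), $R^*(T)=\Theta(\sqrt T)$. In case (b), $R^*(T)=\Theta(F(T))$.*

A positive function $f$ is *regularly varying* with index $a$ if $f(\lfloor xt\rfloor)/f(t)\to x^a$ for all $x>0$. It is *slowly varying* if $a=0$.

**Theorem 3.** *Let $d$ be positive and regularly varying with index $\gamma-1$, where $\gamma>-1/2$. Put*
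$$S(T)=T^2d(T),\qquad \Phi(T)=\sum_{t\le T}\frac{F(t)}{tS(t)},\qquad h_\gamma=\frac1{1+\gamma}\sum_{k\ge1}\frac1{k(k+\gamma)}.$$
*Let $\rho>0$ be continuous and slowly varying. Suppose that $\rho(t)\ge(\ln t)^{-2}$ for large $t$, that $\rho(t)\ln t$ has a finite limit, and that*
$$I=\liminf_{T\to\infty}\int_{\Phi(T)^2}^{T}\rho(t)\,\frac{dt}t\in(0,\infty).$$
*Then*
$$\min_\phi\ \limsup_{T\to\infty}\frac{R_\phi(T)}{S(T)\rho(T)}=\Big(1-\frac1K\Big)\frac{h_\gamma}{I}.$$

### B. Proof of Theorem 1

Lemma 1 extracts a switching time from any policy. Lemmas 2 and 3 turn switching times into a policy. In this subsection and the next, $c$ and $C$ denote positive absolute constants. We first record two facts.

**Fact 1.** For $0\le m\le T$, we have $W(T,m)=\sum_{a=1}^m\sum_{b=1}^{T-m}d(a+b-1)$, that is,
$$W(T,m)=\sum_{s=1}^{T-1}\min(s,\,T-s,\,m,\,T-m)\,d(s).\tag{1}$$
So $W$ is nondecreasing in $T$. It is concave in $m\in[0,T]$ and symmetric about $T/2$. If $k_0+\dots+k_p=T$, splitting off one part at a time gives
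$$F(T)-\sum_{l\ge0}F(k_l)\le\sum_{l\ge1}W(T,k_l).\tag{2}$$
For $T/2\le m\le T$ we have $F(T)\le W(T,m)+2F(m)$. Hence
$$H_n(T,\tau)\ge \frac{F(T)}{2\sqrt n}\qquad\text{if }\tau\ge T/2.\tag{3}$$
Finally, let $m_i(T)=T-n_i(T)$. If arm $i$ is best and all other arms have gap $\Delta$, superadditivity gives
$$L(T)\ge\mu^*W(T,m_i(T))+\Delta F(m_i(T)).\tag{4}$$

**Fact 2** ([2]). When MOSS is run for $a$ rounds on stationary rewards in $[0,1]$, the expected sum of the gaps of the arms played is at most $49\sqrt{Ka}$.

**Lemma 1.** *For every $\phi$ and $n$, there is a random $\tau\ge n$ with $E[H_n(T,\tau)]\le96R_\phi(T)$ for all $T$. Moreover,*
$$F(T)/\sqrt n\le64R_\phi(T)\qquad\text{for }T\le2n.\tag{5}$$

*Proof.* Under $P_0$, all arms are Bernoulli with mean $1/2$. Under $P_i$, the mean of arm $i$ is raised by $\Delta=1/(8\sqrt n)$. By (4), under $P_i$,
$$H_n(T,m_i(T))\le8L(T).$$
Over $2n$ rounds, the Kullback–Leibler divergence of $P_i$ from $P_0$ is at most $2n\cdot4\Delta^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

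Let $t\le 2n$. Since $m_1(t)+m_2(t)\ge t$, some $i\in\{1,2\}$ has $P_0(m_i(t)\ge t/2)\ge1/2$. Hence $P_i(m_i(t)\ge t/2)\ge1/4$. With (3), this proves (5).

Now take the arm $i$ obtained for $t=2n$. Write $m=m_i$ and $A=\{m(2n)\ge n\}$. On $A$, let $\tau$ be the least integer $u\ge n$ with $m(2u)=u$, or $\infty$ if there is none.

If $\tau<T$, the counts $m(T)$ and $n_i(T)$ are both at most $\tau$ or both at least $\tau$, because both equal $\tau$ at time $2\tau$. So $m(T)$ lies between $\tau$ and $T-\tau$. Therefore, for every $T$,
$$W(T,\tau)\le W(T,m(T))\le8L(T).$$
We bound $F(\tau\wedge T)/\sqrt n$ in three cases.

- If $T\ge2\tau$, then $m(T)\ge\tau$, which gives the bound $8L(T)$.
- If $2n\le T<2\tau$, then $m(T)\ge T/2$, because $2m(t)-t$ moves by steps $\pm1$. So (3) gives the bound $16L(T)$.
- If $T<2n$, then (5) gives the bound $64R_\phi(T)$.

Since $E_i[L(T)\mid A]\le4R_\phi(T)$, the law of $\tau$ under $P_i(\cdot\mid A)$ has the required property. ∎

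This proves the lower bound of Theorem 1. For the upper bound, we may rescale $B$ so that $\kappa(B)<1$. For each $n$, choose $\tau_n\ge n$ with $E[H_n(T,\tau_n)]\le B(T)$ for all $T$.

Replace $B(T)$ by $\sup_nE[H_n(T,\tau_n)]$, which is no larger. Now $B$ is finite and nondecreasing. Taking $n=T$ shows that $B(T)\ge F(T)/\sqrt T$.

Call a finite interval of integers *affordable* if some random variable $\sigma$ with values in it satisfies $E[W(T,\sigma)]\le3B(T)$ for all $T$. By conditioning, a finite interval that contains some $\tau_n$ with probability at least $1/3$ is affordable.

**Restart times.** We define deterministic blocks $[a_j,z_j]$ and draw one restart time in each. Start with $s_1=1$.

- If $W(T,s_j)\le6B(T)$ for all $T$, block $j$ is *short*. Set $a_j=z_j=\sigma_j=s_j$.
- Otherwise block $j$ is *long*. Let $z_j$ be the least integer such that $[s_j,z_j]$ is affordable. Let $a_j$ be the largest integer such that $[a_j,z_j]$ is affordable, and let $\sigma_j$ be a random variable witnessing this. If there is no such $z_j$, set $a_j=z_j=\sigma_j=\infty$ and stop.

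Continue with $s_{j+1}=\max(4a_j,z_j+1)$.

**Test.** In epoch $j$, run MOSS for $a_j$ rounds. The leader is the arm played in a uniformly random one of these rounds. By Fact 2, its expected gap is at most $49\sqrt{K/a_j}$.

**Lemma 2.** *For all $T$, we have $F(z_1\wedge T)\le2B(T)$ and*
$$\sum_{j:\,a_j\le T}\frac{F(z_{j+1}\wedge T)}{\sqrt{a_j}}\le56B(T).$$

*Proof.* No interval $[s_j,z]$ with $z<z_j$ is affordable. Hence $P(s_j\le\tau_n<z_j)\le1/3$ for all $n$ and $j$. Taking $n=j=1$ gives the first claim.

Now take $n=4a_j$. The interval $[n,z_j]$ is empty or not affordable, and
$$[n,z_{j+1})\subset[n,z_j]\cup[s_{j+1},z_{j+1}).$$
So $P(\tau_n\ge z_{j+1})\ge1/3$. Evaluating $H_n$ at the horizon $z_{j+1}\wedge T$ shows that term $j$ of the sum is at most $6B(z_{j+1}\wedge T)$.

If blocks $j$ and $j+1$ are both short, then $z_{j+1}=4a_j$, and term $j$ is at most $4\sqrt{a_j}F(T)/T$. Since $a_{j+1}\ge4a_j$, these terms total at most $8F(T)/\sqrt T\le8B(T)$.

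For the other terms, we show that $B$ doubles after a long block. Let block $j$ be long, with $s_{j+2}$ defined. Some $t>s_j$ has $W(t,s_j)>6B(t)$. Put $t'=\max(t,2z_j)$. Since $s_j\le\sigma_j\le t'/2$,
$$3B(t')\ge E[W(t',\sigma_j)]\ge W(t',s_j)\ge W(t,s_j)>6B(t).$$
Thus $t'=2z_j\le s_{j+2}$, and $B(s_{j+2})\ge2B(s_j)$.

List the indices of the remaining terms as $j_1<\dots<j_p$, and put $B_k=B(s_{j_k})\le B(T)$. One of the blocks $j_k$ and $j_k+1$ is long, so $B_{k+3}\ge2B_k$. Hence $\sum_kB_k\le6B(T)$.

For $k\le p-2$, term $j_k$ is at most $6B_{k+2}$. Each of the last two terms is at most $6B(T)$. So the remaining terms total at most $48B(T)$. ∎

**Lemma 3.** *This policy satisfies $R_\phi(T)\le CK\,B(T)$ for all $T$.*

*Proof.* Write $n_i(T)=n_i'+n_i''$, where $n_i'$ counts the plays made during tests. By superadditivity,
$$L(T)\le\Big[F(T)-\sum_iF(n_i')-\sum_iF(n_i'')\Big]+\sum_i\Delta_iF(n_i')+\sum_i\Delta_iF(n_i'').$$

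*First term.* Let $j$ satisfy $\sigma_j\le T/2<\sigma_{j+1}$. Epoch $j$ spends at most $\sigma_j$ rounds on its test. So all but one of the $2K$ counts are at most $2\sigma_j+(T-\sigma_{j+1})^+$.

The function $x\mapsto W(T,x\wedge\lfloor T/2\rfloor)$ is nondecreasing and subadditive, and it dominates $W(T,x)$. By (2), the first term is at most
$$2K\,[\,2W(T,\sigma_j)+W(T,\sigma_{j+1})\,].$$
Let $J$ be the number of blocks with $a_l\le T/2$. Then $j\in\{J-1,J\}$, so only $\sigma_{J-1}$, $\sigma_J$ and $\sigma_{J+1}$ can occur in this bound. Each has $E[W(T,\sigma_l)]\le6B(T)$. The expectation of the first term is therefore at most $72KB(T)$.

*Second term.* By convexity and Fact 2, its expectation is at most
$$\frac{F(T)}T\sum_{a_j\le T}49\sqrt{Ka_j}\le98\sqrt K\,B(T).$$

*Third term.* A play of arm $i$ in round $u$ adds at most $\Delta_iD(u)$. So the expectation is at most
$$F(z_1\wedge T)+\sum_{a_j\le T}49\sqrt{K/a_j}\;F(z_{j+1}\wedge T).$$
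By Lemma 2, this is at most $C\sqrt K\,B(T)$. ∎

This completes the proof of Theorem 1.

### C. Proof of Theorem 2

Take $B=1$ at one horizon $T$ and $B=\infty$ elsewhere. Theorem 1 then gives, for integers $1\le x\le T/2$,
$$c\min\Big\{W(T,x),\frac{F(T)}{\sqrt x}\Big\}\le R^*(T)\le CK\Big[W(T,x)+\frac{F(T)}{\sqrt x}\Big].\tag{6}$$
For the left inequality, take $n=x$ and use (3) when $\tau\ge T/2$. For the right one, take $\tau=n$ if $n<x$ and $\tau=\infty$ otherwise.

*Sufficiency.* In case (a), $W(T,m)\le\sum_{s\le T}(D(\infty)-D(s))=O(\sqrt T)$. So $H_n(T,n)=O(\sqrt T)$ uniformly in $n$, and Theorem 1 gives a policy with regret $O(\sqrt T)$. By (5) with $n=T$, we have $R^*(T)\ge D(1)\sqrt T/64$.

In case (b), given any policy, some arm is played first with probability at most $1/2$. Give that arm mean 1 and the others mean 0. This shows that $R^*(T)\ge D(T)/2$, while every policy has $R_\phi(T)\le F(T)$.

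*Necessity.* Assume that (a) and (b) both fail. Put
$$\delta_k=D(2^{k+1})-D(2^k),\qquad q_k=2^{k/2}\delta_k/D(2^{k+1}).$$
Suppose that $(q_k)$ is bounded. Then the product of the ratios $D(2^k)/D(2^{k+1})=1-q_k2^{-k/2}$ is positive. So $D$ is bounded and $\delta_k=O(2^{-k/2})$, which gives (a).

Hence there are indices $k$ for which $q:=q_k=\max_{j\le k}q_j$ is arbitrarily large. Fix one, and put $m=2^k$. Note that $q\le\sqrt m$, and that $\delta_j\le2^{(k-j)/2}\delta_k$ for $j\le k$.

**Lemma 4.** *For each $M\in[1,q/7]$ there is a horizon $T=T_M\ge4m$ with*
$$W(T,m)\ge M\,\frac{F(T)}{\sqrt m}\qquad\text{and}\qquad R^*(T)\le CK\sqrt M\,\frac{F(T)}{\sqrt m}.$$

*Proof.* Let $y(T)=\sqrt m\,W(T,m)/F(T)$. By (1), $W(T,m)\ge m\delta_k$ for $T\ge4m$. Also
$$F(4m)=W(4m,2m)+2F(2m)\le2W(4m,m)+4mD(2m).$$
So $1/y(4m)\le2/\sqrt m+4/q\le6/q$, and $y(4m)>M$.

Since (b) fails, $D(t)/F(t)\to0$ along some sequence $t\to\infty$. Let $T$ be the multiple of $m$ in $(t-m,t]$. Then $W(T,m)\le mD(t)$ and $F(T)\ge F(t)-mD(t)$, so $y(T)\to0$ along this sequence.

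Therefore some multiple $T\ge4m$ of $m$ satisfies $y(T)>M\ge y(T+m)$. This gives the first inequality. Moreover,
$$F(T+m)=F(T)+F(m)+W(T+m,m)\le2F(T)+F(T+m)/7.$$
Hence $W(T+m,m)\le3MF(T)/\sqrt m$.

For $1\le x\le m$, (1) gives
$$\begin{aligned}W(T,x)&\le\sum_{j<k}\min(2^{j+1},x)\,\delta_j+x\sum_{m\le s<T}d(s)\\&\le C\sqrt{xm}\,\delta_k+\frac xm\,W(T+m,m)\ \le\ C\sqrt{\frac xm}\;W(T+m,m).\end{aligned}$$
Apply (6) with $x=\lceil m/M\rceil$ to obtain the second inequality. ∎

Suppose that $R_\phi(T)\le A\,R^*(T)$ for all $T$. Let $\ell$ be a power of 2 with $\ell^5\le q/7$. Put $n=m/\ell^2$, and take $\tau\ge n$ from Lemma 1.

First consider the horizon $T=T_\ell$. If $m\le\tau\le T/2$, then $H_n(T,\tau)\ge W(T,m)\ge \ell F(T)/\sqrt m$. If $\tau>T/2$, then (3) gives $H_n(T,\tau)\ge\ell F(T)/(2\sqrt m)$. By Markov's inequality and Lemma 4,
$$P(\tau\ge m)\le CKA/\sqrt\ell.$$

Next consider the horizon $T=T_{\ell^5}$. If $\tau<m$, concavity gives $H_n(T,\tau)\ge\ell^{-2}W(T,m)\ge\ell^3F(T)/\sqrt m$. Since $R^*(T)\le CK\ell^{5/2}F(T)/\sqrt m$,
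$$P(\tau<m)\le CKA/\sqrt\ell.$$

Adding the two bounds gives $A\ge c\sqrt\ell/K$. As $\ell$ can be arbitrarily large, no such $A$ exists. ∎

### D. Proof of Theorem 3

Lemma 5 collects the asymptotics. Lemma 6 is the lower bound and Lemma 7 is the upper bound. Constants may now depend on $D$, $K$ and $\rho$.

**Fact 3** (Karamata, Potter; see [18, Ch. 1]). Let $f$ be regularly varying with index $a$. Then $\ln f(t)/\ln t\to a$, and the following hold.

- If $a>-1$, then $\sum_{s\le t}f(s)\sim tf(t)/(a+1)$.
- If $a=-1$, these partial sums are slowly varying and eventually exceed $tf(t)$.
- If $a=0$, then $f(xt)\le2x^{-1/4}f(t)$ whenever $x\le1$ and $xt$ is large.

It follows that $D$ has index $\gamma^+=\max(\gamma,0)$ and that $F(t)\sim tD(t)/(1+\gamma^+)$. Both $F/S$ and $\Phi$ have index $\beta=\max(-\gamma,0)<1/2$.

Define
$$w(x)=\int_0^1\min(y,1-y,x,1-x)\,y^{\gamma-1}dy=\frac{1-x^{1+\gamma}-(1-x)^{1+\gamma}}{\gamma(1+\gamma)},$$
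where the last expression is read as a limit when $\gamma=0$. The function $w$ is continuous and concave on $[0,1]$, with $w(0)=0$. Euler's formula $\int_0^1(1-(1-x)^p)\frac{dx}x=\sum_k(\frac1k-\frac1{k+p})$ gives
$$\int_0^1w(x)\,\frac{dx}x=h_\gamma.$$

**Lemma 5.**

*(i) As $t\to\infty$, $W(t,m)/S(t)-w(m/t)\to0$ uniformly in $0\le m\le t$.*

*(ii) $W(t,m)\le CS(t)\sqrt{m/t}$.*

*(iii) $\Phi(T)\ge c\ln T$ and $\Phi(T)\ge cF(T)/S(T)$.*

*(iv) The value of $I$ is unchanged if $\Phi(T)^2$ is replaced by $\Phi(T)^2/\ln\Phi(T)$ or by $\Phi(T)^2\ln^8T$.*

*Proof.* (i) By Fact 3, the measures with mass $s\,d(s)/S(t)$ at $s/t$, for $s<t$, converge weakly to $y^\gamma dy$ on $[0,1]$. With (1), this gives convergence at each fixed ratio $m/t$. The convergence is uniform because the functions are monotone on each half of $[0,1]$ and $w$ is continuous.

(ii) By (1), $W(t,m)\le\sqrt m\sum_{s<t}\sqrt s\,d(s)$. Apply Fact 3, using $\gamma>-1/2$.

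(iii) By (i), $F(t)\ge W(t,\lfloor t/2\rfloor)\ge cS(t)$ for large $t$. This gives the first bound, and Fact 3 gives the second.

(iv) Let $b$ be either replacement. We need $\int_b^{\Phi^2}\rho(t)\,dt/t\to0$. If $\beta>0$, then $\ln b/\ln\Phi^2\to1$, and $\rho(t)=O(1/\ln t)$ suffices. If $\beta=0$, then $I<\infty$ forces $\rho(t)\ln t\to0$. This suffices because, by (iii), $\ln b/\ln\Phi^2$ stays between two positive constants. ∎

**Lemma 6.** *Let $t_0=\lceil\Phi(T)^2/\ln\Phi(T)\rceil$. Every policy satisfies*
$$\liminf_{T\to\infty}\sum_{t=t_0}^T\frac{R_\phi(t)}{tS(t)}\ge\Big(1-\frac1K\Big)h_\gamma.$$

*Proof.* Fix $\varepsilon\in(0,1/2)$. Put
$$G(x)=\int_0^xw(y)\frac{dy}y,\qquad G_\varepsilon(x)=\int_0^x(w(y)-\varepsilon)^+\frac{dy}y.$$
Since $w(y)/y$ is nonincreasing, $G(x)\ge h_\gamma x$. The quantity $\eta=G(1)-G_\varepsilon(1)+G(\varepsilon)$ tends to 0 with $\varepsilon$.

Choose $c_\varepsilon>0$ with $F(\lceil\varepsilon t\rceil)\ge c_\varepsilon F(t)$ for all $t$, and set $\Delta=2h_\gamma/(c_\varepsilon\Phi(T))$. Under $P_0$, all arms are Bernoulli with mean $1-\varepsilon-\Delta$. Under $P_i$, arm $i$ has mean $1-\varepsilon$ instead. Since $t_0\Delta^2\to0$, the total variation distance between $P_i$ and $P_0$ over the first $t_0$ rounds tends to 0.

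Let $x_i(t)=m_i(t)/t$ and $Z=\sum_{t=t_0}^TL(t)/(tS(t))$. We claim that for large $T$, on every path under $P_i$,
$$Z\ge(1-\varepsilon)\,(h_\gamma x_i(t_0)-\eta).\tag{7}$$

Suppose first that $x_i(t)>\varepsilon$ throughout $[t_0,T]$. By (4), $Z\ge c_\varepsilon\Delta(\Phi(T)-\Phi(t_0))$. Since $\Phi(t_0)=o(\sqrt{t_0})=o(\Phi(T))$, this is at least $h_\gamma$.

Otherwise $x_i(t_1)\le\varepsilon$ for some $t_1\in[t_0,T]$. For $t\ge t_0$, Lemma 5(i) gives $(w(y)-\varepsilon)^+\le W(t,m_i(t))/S(t)$ whenever $|y-x_i(t)|\le1/t$. Also $x_i(t+1)\ge x_i(t)\,t/(t+1)$. Hence
$$G_\varepsilon(x_i(t))-G_\varepsilon(x_i(t+1))\le\frac{W(t,m_i(t))}{tS(t)}.$$
Summing over $t_0\le t<t_1$ and using (4) proves (7).

The sum in the lemma is at least $\frac1K\sum_iE_i[Z]$. We have $E_i[x_i(t_0)]=E_0[x_i(t_0)]+o(1)$ and $\sum_ix_i(t_0)=K-1$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

If $R_\phi(t)\le A\,S(t)\rho(t)$ for large $t$, Lemmas 6 and 5(iv) give $AI\ge(1-1/K)h_\gamma$. This is the lower bound of Theorem 3. We now specify Algorithm 1 so as to match it.

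**Restart times.** Let $b(T)=\Phi(T)^2\ln^8T$. By Lemma 5(iv), there is a bounded nonincreasing function $\theta$, tending to $1/I$, such that $\theta(T)\int_{b(T)}^T\rho(t)\,dt/t\ge1$ for large $T$. Draw $U$ uniformly in $[0,1]$ and set
$$\Gamma(t)=\int_3^t\theta(u)\rho(u)\,\frac{du}u,\qquad \sigma_j=\lceil\Gamma^{-1}(j+U)\rceil\quad(j\ge1).$$
For large $T$ we have $\Gamma(T)-\Gamma(b(T))\ge1$. So the last restart not after $T$ is $\lceil v\rceil$, where $v$ lies in $[b(T),T]$ and has density at most $\theta(v)\rho(v)/v$. Since $\rho\to0$, we also have $\sigma_{j-1}/\sigma_j\to0$ uniformly in $U$.

**Test.** Before play begins, choose a *favourite* arm uniformly at random. At a restart $t$, perform $\lceil t/\ln t\rceil$ sweeps, each playing every surviving arm once. After sweep $s$, discard each arm whose empirical mean in this test is more than $2\sqrt{\ln t/s}$ below the largest. The leader is the favourite if it survives, and any survivor otherwise.

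**Lemma 7.** *This policy satisfies $R_\phi(T)\le\big((1-1/K)h_\gamma/I+o(1)\big)S(T)\rho(T)$.*

*Proof.* All estimates below are uniform in the reward distributions. Consider a test started at $t$. By Hoeffding's inequality, with probability at least $1-2K/t$, every best arm survives and every arm that survives sweep $s$ has gap at most $4\sqrt{\ln t/s}$. Conditionally on $U$, this has three consequences.

1. The gaps of the plays in the test have expected sum $O(\sqrt t)$.
2. The leader has expected gap $O(\ln t/\sqrt t)$.
3. Two consecutive leaders differ with probability at most $1-1/K+o(1)$, because the favourite is a best arm with probability at least $1/K$.

Writing $i_u$ for the arm played in round $u$, we have
$$L(T)\le\Big[F(T)-\sum_iF(n_i(T))\Big]+\sum_{u\le T}D(u)\Delta_{i_u}.$$

*The last sum.* The tests contribute $O(D(T)\sqrt T)$ in expectation. This is $o(S(T)\rho(T))$, since $\gamma^++1/2<1+\gamma$.

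A late round $u$ outside the tests follows a restart at time at least $b(u-1)$. Its expected contribution is therefore
$$O\Big(\frac{D(u)}{\Phi(u)\ln^3u}\Big)=O\Big(\frac{S(u)}{u\ln^3u}\Big),$$
by Lemma 5(iii). These contributions total $O(S(T)/\ln^3T)=o(S(T)\rho(T))$.

*The bracket.* Let $t=\lceil v\rceil$ be the last restart not after $T$. All but $o(t)$ of the rounds up to $t$ go to the old leader. All but $o(t)$ of the rounds from $t+1$ to $T$ go to the new leader. By superadditivity, (2) and Lemma 5(ii), the bracket is at most
$$\mathbf 1\{\text{the two leaders differ}\}\;W(T,t)+o(1)\,S(T)\sqrt{t/T}.$$
Substituting $v=xT$,
$$\frac{E[W(T,t)]}{S(T)\rho(T)}\le\int_{b(T)/T}^1\frac{W(T,\lceil xT\rceil)}{S(T)}\cdot\frac{\theta(xT)\rho(xT)}{\rho(T)}\,\frac{dx}x.$$
The integrand tends to $w(x)/(Ix)$ by Lemma 5(i). It is $O(x^{-3/4})$ by Lemma 5(ii) and Fact 3. So the integral tends to $h_\gamma/I$. The same domination gives $E\sqrt{t/T}=O(\rho(T))$. Consequence 3 now completes the proof. ∎

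Lemmas 6 and 7 prove Theorem 3.

## IV. EXAMPLES

A logistic trend satisfies condition (a) of Theorem 2. The exponential formula used in the simulations of [1] satisfies condition (b). We now evaluate the theorems on three families that lie between these extremes.

Define $\Lambda(t)=1$ on $[1,e]$ and $\Lambda(t)=\ln t\cdot\Lambda(\ln t)$ for $t>e$. Thus
$$\Lambda(T)=\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots,$$
where the product continues while its factors exceed 1. In the table, the last column is optimal in the sense of Theorem 3, including its constant.

| Trend $D(s)$ | Known horizon | Unknown horizon |
|---|---|---|
| $1-(s+1)^{-\beta}$, $0<\beta<\frac12$ | $\Theta\big(T^{(2-2\beta)/(3-2\beta)}\big)$ | $\big(1-\frac1K\big)\dfrac{\beta\,h_{-\beta}}{\ln(1/(2\beta))}\cdot\dfrac{T^{1-\beta}}{\ln T}$ |
| $\ln(s+1)$ | $\Theta(T^{2/3}\ln T)$ | $\big(1-\frac1K\big)\dfrac{\pi^2}6\cdot\dfrac T{\Lambda(T)}$ |
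| $s^\alpha$, $\alpha>0$ | $\Theta(T^{\alpha+2/3})$ | $\big(1-\frac1K\big)\,\alpha h_\alpha\cdot\dfrac{T^{\alpha+1}}{\Lambda(T)}$ |

The middle column follows from (6). For $x\le T/2$, the waste $W(T,x)$ has order $x^{1-\beta}$, $x\ln(T/x)$ and $xT^\alpha$ in the three rows.

In the first row, $S(T)\sim\beta T^{1-\beta}$ and $\Phi(T)=T^{\beta+o(1)}$. Taking $\rho(t)=1/\ln(t+1)$ gives $I=\ln(1/(2\beta))$. So the horizon changes the regret exponent even for a bounded concave trend.

In the other two rows, $S(T)\sim T$ and $S(T)\sim\alpha T^{\alpha+1}$, and $\Phi(T)$ has order $\ln^2T$ and $\ln T$ respectively. We take $\rho=1/\Lambda$.

Away from the breakpoints, $g(t)=t\Lambda'(t)/\Lambda(t)$ satisfies $g(t)=(1+g(\ln t))/\ln t$ for $t>e$. By induction $g\le1$, and so $g(t)\le2/\ln t$. Hence $\Lambda$ is slowly varying and $\Lambda(t)\le\ln^2t$ for $t\ge e$. Finally,
$$\int_{\ln T}^T\frac{dt}{t\Lambda(t)}=1\qquad(T\ge e),$$
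because the left side equals 1 at $T=e$ and has derivative zero. Replacing the lower limit by $\Phi(T)^2$ changes the integral by $o(1)$, since $\ln t/\Lambda(t)\to0$. So $I=1$.

## V. CONCLUSION

For every nondecreasing known trend, the achievable regret curves are determined by the cost of one randomly timed change of arm. Apart from the degenerate exponential case, the horizon can be dispensed with exactly when the trend converges at rate $O(s^{-1/2})$. Otherwise its absence costs an unbounded factor, which is a power of $T$ in all three families above.

Theorem 1 leaves a factor $K$ between its two bounds, although Theorem 3 gives the exact asymptotic dependence on $K$ for the trends it covers. The proofs also rely on the convexity of $F$, so they do not cover trends that rise and then fall, such as the Gaussian trend of [1].

## References

[1] D. Bouneffouf and R. Féraud, "Multi-armed bandit problem with known trend," arXiv:1508.07091, 2015.

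[2] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.

[3] R. Degenne and V. Perchet, "Anytime optimal algorithms in stochastic multi-armed bandits," in *ICML*, 2016.

[4] L. Besson and E. Kaufmann, "What doubling tricks can and can't do for multi-armed bandits," arXiv:1803.06971, 2018.

[5] J. Seznec, P. Ménard, A. Lazaric, and M. Valko, "A single algorithm for both restless and rested rotting bandits," in *AISTATS*, 2020.

[6] H. Heidari, M. Kearns, and A. Roth, "Tight policy regret bounds for improving and decaying bandits," in *IJCAI*, 2016.

[7] A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli, "Stochastic rising bandits," in *ICML*, 2022.

[8] L. Cella, C. Gentile, and M. Pontil, "Online model selection: a rested bandit formulation," arXiv:2012.03522, 2020.

[9] O. Amichay and Y. Mansour, "Rising rested MAB with linear drift," arXiv:2501.04403, 2025.

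[10] S. Song, C. Gan, Y. Yoon, S. Wang, W. Chen, and J. Ok, "Rising multi-armed bandits with known horizons," arXiv:2602.10727, 2026.

[11] X. Li, "Prior-free competitive ratios for improving bandits: scale, curvature and horizon are free, but not jointly under noise," arXiv:2609.17595, 2026.

[12] D. Simchi-Levi and Y. Xu, "Phase transitions in bandits with switching constraints," arXiv:1905.10825, 2019.

[13] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive randomized algorithms for nonuniform problems," *Algorithmica*, vol. 11, 1994.

[14] M.-Y. Kao, J. H. Reif, and S. R. Tate, "Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem," *Information and Computation*, vol. 131, 1996.

[15] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *JMLR*, vol. 7, 2006.

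[16] S. Bubeck, R. Munos, and G. Stoltz, "Pure exploration in multi-armed bandits problems," in *ALT*, 2009.

[17] J. L. Bentley and A. C.-C. Yao, "An almost optimal algorithm for unbounded searching," *Information Processing Letters*, vol. 5, 1976.

[18] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.
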